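\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[]{Sign Flipping for Eigenvectors: a threshold at one standard deviation and convergence\\ from every start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger and Wu proposed to recover an eigenvector $Ax=\lambda x$ from the magnitudes $|x_i|$ by flipping one sign at a time, chosen with probability proportional to its squared residual. They observed that this works when $|\lambda|$ is large. We ask what `large' means. Suppose the $|x_i|$ are comparable. For a randomly rotated matrix there is a sharp threshold: if $\lambda$ is more than one standard deviation from the mean of the spectrum, a small fraction of wrong signs is repaired in $O(n)$ steps, and if it is less, exponentially many steps are needed. For every real matrix whose eigenvalue is dominant by a sufficiently large constant factor, the algorithm converges from every start in $O(n\log n)$ steps, and from a random start it takes about $\frac14 n\log n$ steps. No symmetry, positivity or sparsity is assumed.
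\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ have a real unit eigenvector, $Ax=\lambda x$, with no zero entries. Eigenvector phase retrieval, introduced by Steinerberger \& Wu \cite{sw}, is the task of finding the signs $\varepsilon_i=x_i/|x_i|$ from $A$, $\lambda$ and the numbers $|x_i|$. They give two algorithms. The first is a Kaczmarz method and comes with a proof. The second guesses the signs, checks how badly each of the $n$ equations fails, and flips the sign belonging to a badly failing equation. In their experiments it either succeeds very quickly or makes no progress. Their heuristic explanation is that, once most signs are right, a wrong sign stands out if $|\lambda|$ is large.

This leaves two things unexplained. The algorithm does not change when a multiple of the identity is added to $A$, so the size of $\lambda$ alone cannot decide the outcome. It also treats $x$ and $-x$ alike, so it is unclear how it ever gets most signs right.
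\begin{quote}
\textbf{Problem.} Which eigenvectors of a matrix attract the sign flipping algorithm? Can it remain undecided between $x$ and $-x$, and how long does the decision take?
\end{quote}

We know of no earlier convergence proof for general matrices. The closest results concern a special case. If $A$ is the random walk matrix of a graph and $x$ is constant, the algorithm is the \emph{two-choices} voting rule: a vertex changes its opinion when two random neighbors both disagree with it. With synchronous updates, consensus takes $O(\log n)$ rounds on the complete graph (Doerr et al.\ \cite{doerr}). If the nontrivial eigenvalues are at most $\gamma$ in modulus, the same holds given an initial bias of order $\gamma^2$ (Cooper et al.\ \cite{cooper}), and from every start if $\gamma=O(n^{-1/4})$ and the degrees are comparable (Shimizu \& Shiraga \cite{ss}). Schoenebeck \& Yu \cite{sy} treat related asynchronous rules on dense random graphs.

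Voting is monotone and has bounded rates. A general matrix destroys both features: correcting one sign can endanger another, the rates range from $0$ to order $n$, and a row can have $\ell^1$ norm of order $\sqrt n$. Signed interactions of small operator norm are well understood for the Ising model \cite{ekz,wang}, but those arguments use reversibility with respect to a Gibbs measure, which is absent here. Our main tool is a gradient estimate that requires none of these properties.

\section{Results}
\subsection{Summary.}
\begin{enumerate}
\item The algorithm is recalled in \S 2.2.
\item Theorem 1, in \S 2.3, locates the threshold between attraction and repulsion for a randomly rotated matrix with arbitrary spectrum.
\item Theorem 2, in \S 2.4, is deterministic in $A$. It gives convergence from every start, and the running time, when $\lambda$ is dominant.
\item Examples are in \S 3 and proofs are in \S 4.
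\end{enumerate}

\subsection{The Algorithm.}
As in \cite{sw}, put $D=\mathrm{diag}(|x_i|)$, $B=D^{-1}AD$ and $C=B-\lambda\,\Id$, so that $C\varepsilon=0$.
\begin{quote}
\textbf{Sign flipping} (\cite[Algorithm 2]{sw}). Given $s\in\{-1,1\}^n$, compute $v=Cs$. Stop if $v=0$. Otherwise choose $i$ with probability $v_i^2/\|v\|^2$, replace $s_i$ by $-s_i$, and repeat.
\end{quote}
Updating $v$ costs $O(n)$ operations per step. Let $T$ be the number of steps until $s=\pm\varepsilon$, with $T=\infty$ if this never happens. We call $x$ \emph{$\kappa$-flat} if $\max|x_i|\le\kappa\min|x_i|$. The heuristic in \cite{sw} also assumes comparable entries, and \S 3.3 shows that some such assumption is needed.

\subsection{Theorem 1: one standard deviation.}
Define
$$\mu=\frac1n\,\mathrm{tr}\,A,\qquad \sigma^2=\frac1n\|A-\mu\,\Id\|_F^2 .$$
For symmetric $A$ these are the mean and the variance of the eigenvalues.

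\begin{thm}[The threshold]
Fix $\kappa\ge1$ and $\eta>0$. For every sufficiently small $\delta>0$ there is $c>0$ such that the following holds for large $n$. Let $\|A_0\|\le1$ and $A_0x=\lambda x$, where $x$ is $\kappa$-flat. Let $A=UA_0U^T$, where $U$ is uniformly distributed among the orthogonal matrices fixing $x$. With probability at least $1-e^{-cn}$, the matrix $A$ has these properties.
\begin{enumerate}
\item[(a)] If $|\lambda-\mu|\ge\sigma+\eta$, then for every start that differs from $\varepsilon$ in at most $\delta n$ places,
$$\mathbb{P}(T\le n/c)\ge1-e^{-cn}.$$
\item[(b)] If $|\lambda-\mu|\le\sigma-\eta$, then for every start that differs from each of $\pm\varepsilon$ in at least $\delta n$ places,
$$\mathbb{P}(T\le e^{cn})\le e^{-cn}.$$
\end{enumerate}
\end{thm}

The spectral gap plays no role. Part (a) applies to eigenvalues inside the bulk of the spectrum, and part (b) applies even to well isolated ones.

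\subsection{Theorem 2: deciding between $x$ and $-x$.}
We call $\lambda\neq0$ \emph{$\gamma$-dominant} if
$$\|Ay\|\le\gamma\,|\lambda|\,\|y\|\qquad\text{for all } y\perp x.$$
For symmetric $A$ this says that the other eigenvalues have modulus at most $\gamma|\lambda|$. One may shift $A$ by any multiple of the identity before checking the condition. We measure progress by the \emph{overlap} $m(s)=\langle Ds,x\rangle\in[-1,1]$.

\begin{thm}[Convergence from every start]
For every $\kappa\ge1$ and $\delta>0$ there are $\gamma,K_0,n_0>0$ with the following property. Let $n\ge n_0$, and let $A\in\mathbb{R}^{n\times n}$ be any matrix with a $\gamma$-dominant eigenvalue whose eigenvector is $\kappa$-flat.
\begin{enumerate}
\item[(a)] From every start, $\E\,T\le K_0\,n\log n$.
\item[(b)] From a uniformly random start, with probability at least $1-\delta$,
$$\left(\tfrac14-\delta\right)n\log n\le T\le\left(\tfrac14+\delta\right)n\log n,$$
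and $|m|<\delta$ until the last $K_0n$ steps.
\end{enumerate}
\end{thm}

Steinerberger and Wu suggest that getting $51\%$ of the signs right may be the hard part. For this algorithm and equal magnitudes, (b) confirms it: the first $51\%$ take about $\frac14n\log n$ steps and the rest take $O(n)$.

The theorem describes this particular process and is not a speed record, since the power method is also fast when $\lambda$ is dominant. We have not optimized $\gamma$. We also do not know the threshold for convergence from a random start in the model of Theorem 1.

\section{Examples}
\subsection{Gaussian matrices.}
The semicircle law on $[-2,2]$ has mean $0$ and variance $1$, so the threshold is half the spectral radius. The eigenvectors are not flat, but this only affects the time scales.

\begin{cor}
Let $A$ be a GOE matrix with limiting spectrum $[-2,2]$, and suppose that its $j(n)$-th eigenvalue $\lambda$ tends to $\lambda_0$ in probability. For small $\delta>0$ the following holds with probability $1-o(1)$ over $A$. If $|\lambda_0|>1$, each start as in Theorem 1(a) gives $T\le n^3\log^2n$ with probability $1-o(1)$. If $|\lambda_0|<1$, each start as in Theorem 1(b) gives $T\ge e^{cn/\log n}$ with probability $1-o(1)$.
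\end{cor}

The perturbed Hadamard matrix of \cite[\S 3.1]{sw} is not covered by Theorem 1, but it behaves as the theorem suggests. It has $\mu\approx0$ and $\sigma\approx1$, and the algorithm was seen to succeed at $\lambda\approx2$ and to fail at $\lambda\approx-1/2$.

\subsection{The constant $1/\sqrt2$.}
Lemmas 1 and 2 below show that the conclusion of Theorem 1(a) holds for \emph{every} matrix with a $\kappa$-flat eigenvector and a $\gamma$-dominant eigenvalue, as long as $\gamma<1/\sqrt2$. This constant is optimal. For $1/\sqrt2<\gamma<1$, take $A_0$ symmetric with $\lambda=1$ and all other eigenvalues equal to $\pm\gamma$, in proportions that make $\mu\to1/2$. Then $\sigma^2\to\gamma^2-1/4>1/4$, so Theorem 1(b) applies. Thus the algorithm can take exponential time even when $|\lambda|=\|A\|$ and the spectral gap is constant.

\subsection{One small entry.}
Let $x$ be proportional to $(1,\dots,1,t)$ and let $A=xx^T+\gamma e_n(e_1-e_2)^T/\sqrt2$. The eigenvalue $1$ is $\gamma$-dominant. While $s_1\ne s_2$ we have $|v_n|\ge\sqrt2\gamma/t-2$ and $|v_i|\le2$ for $i<n$, so the algorithm keeps flipping the last sign. From such a start, $\E\,T\to\infty$ as $t\downarrow0$ with $n$ and $\gamma$ fixed.

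\section{Proofs}
Theorem 1 follows from an exact formula for the drift of the overlap (Lemma 1). The same formula handles Theorem 2 once $|m|\gg\gamma$ (Lemma 2). The difficulty is the range $n^{-1/2}\lesssim|m|\ll\gamma$, where the drift can point the wrong way. There we compare the algorithm with the process obtained by deleting the dominant rank-one part of $A$. That process forgets its initial state at a constant rate (Lemmas 3 and 4). We use it to build a corrected overlap that grows geometrically (Lemmas 5 and 6).

Throughout, $\pi_i=x_i^2$, and $y_S$ denotes the vector $y$ with its entries outside $S$ replaced by zero.

\subsection{Lemmas 1 and 2: the drift.}
Let $S=\{i:s_i\ne\varepsilon_i\}$ and $p=\|x_S\|^2$. Then $Ds=x-2x_S$ and $m=1-2p$. The vector $w=x_S-px$ is orthogonal to $x$ and satisfies $\|w_S\|^2=(1-p)\|w\|^2$. Put
$$y=(\lambda\,\Id-A)x_S=(\lambda\,\Id-A)w,\qquad d(S)=1-\frac{2\|y_S\|^2}{\|y\|^2}.$$
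Any bound on $d(S)$ is understood to include the assertion $y\ne0$.

\begin{lemma}
Let $0<\theta\le1$ and $0<p_0\le1/2$.
\begin{enumerate}
\item[(a)] Suppose $d\le-\theta$ whenever $0<p\le p_0$, and start with $p\le p_1<p_0$. With probability at least $1-\exp(-\theta(p_0-p_1)/(2\pi_{\max}))$, the algorithm reaches $\varepsilon$ within $\lceil1/(\theta\pi_{\min})\rceil$ steps and $p$ never exceeds $p_0$.
\item[(b)] Suppose $d\ge\theta$ whenever $0<p\le p_0$, and start with $p\ge p_1$, where $0<p_1\le p_0-\pi_{\max}$. The algorithm reaches $\varepsilon$ within $k$ steps with probability at most $k\exp(-\theta p_1/\pi_{\max})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $v=2D^{-1}y$, the index $i$ is chosen with probability proportional to $y_i^2/\pi_i$. Its flip changes $p$ by $\pm\pi_i$, so the weights cancel. With $J=\|y\|^2/\sum_i(y_i^2/\pi_i)\ge\pi_{\min}$, the increment of $p$ satisfies
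$$\E\,\Delta p=J\,d(S),\qquad \E(\Delta p)^2\le J\pi_{\max}.$$
We use $e^z\le1+z+z^2$ for $|z|\le1$. In case (a) it shows that
$$\exp\left(\frac{\theta p}{2\pi_{\max}}+\frac{\theta^2\pi_{\min}}{4\pi_{\max}}\,k\right)$$
is a supermartingale in the step number $k$ while $0<p\le p_0$. If $p$ exceeds $p_0$ or the allotted steps run out, its value is at least $\exp(\theta p_0/(2\pi_{\max}))$. Optional stopping gives (a).

In case (b), $\exp(-\theta p/\pi_{\max})$ is a supermartingale while $0<p\le p_0$. Every visit to this interval begins with $p\ge p_1$, so it ends at $0$ with probability at most $\exp(-\theta p_1/\pi_{\max})$. At most $k$ visits begin before step $k$.
\end{proof}

\begin{lemma}
If $\lambda$ is $\gamma$-dominant, $\gamma\le1/\sqrt2$ and $0<p\le1/2$, then
$$d(S)\le-\cos\left(2\arcsin\sqrt p+2\arcsin\gamma\right)\le-m+4\gamma.$$
\end{lemma}

\begin{proof}
The angle between $w$ and the coordinate subspace $\mathbb{R}^S$ is $\arcsin\sqrt p$. Since $\|y/\lambda-w\|\le\gamma\|w\|$, the vector $y/\lambda$ is nonzero and makes an angle of at most $\arcsin\gamma$ with $w$. If $\psi$ is the angle between $y$ and $\mathbb{R}^S$, then $d(S)=-\cos2\psi$, which gives the first bound. The second follows from $\cos(2\arcsin\sqrt p)=m$.
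\end{proof}

\subsection{Proof of Theorem 1.}
We use concentration on the sphere \cite[Theorem 5.1.4]{ver}: a $1$-Lipschitz function of a uniform unit vector in $\mathbb{R}^k$ deviates from its mean by more than $t$ with probability at most $2e^{-ckt^2}$. We combine it with the union bound familiar from proofs of the restricted isometry property.

\begin{proof}
Let $\omega>0$ be small and fix $S$ with $1\le|S|\le\omega^2n$. Put $N=\lambda\,\Id-A_0$, $u=w/\|w\|$ and $g=U^Tu$. Then $g$ is uniform on the unit sphere of $x^\perp$, and
$$\frac{y}{\|w\|}=UNg=\langle Ng,x\rangle x+\langle Ng,g\rangle u+\ell\,\vartheta .$$
Here $0\le\ell\le2$ and, given $g$, the vector $\vartheta$ is uniform on the unit sphere of $\{x,u\}^\perp$. Since $Nx=0$, the quantities $\langle Ng,x\rangle$, $\langle Ng,g\rangle$ and $\|Ng\|^2$ have means
$$0,\qquad\frac n{n-1}(\lambda-\mu),\qquad\frac n{n-1}\left((\lambda-\mu)^2+\sigma^2\right).$$
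Also $\E\|\vartheta_S\|^2\le|S|/(n-2)$. Hence, except with probability $8e^{-c\omega^2n}$,
$$\frac{\|y\|^2}{\|w\|^2}=(\lambda-\mu)^2+\sigma^2+O(\omega),\qquad\frac{\|y_S\|^2}{\|w\|^2}=(1-p)(\lambda-\mu)^2+O(\omega),$$
and so
$$\|y\|^2-2\|y_S\|^2=\left(\sigma^2-(\lambda-\mu)^2+O(\omega+p)\right)\|w\|^2 .$$
In both cases of the theorem $|\sigma^2-(\lambda-\mu)^2|\ge\eta^2$, and always $\|y\|\le2\|w\|$. Take $\omega$ to be a small multiple of $\eta^2$. Then take $\delta_0\le\omega^2$ small enough for a union bound over the at most $(e/\delta_0)^{\delta_0n}$ sets of size at most $\delta_0n$. With probability $1-e^{-c'n}$, every nonempty $S$ with $|S|\le\delta_0n$ and $p\le\delta_0$ satisfies
\begin{equation}\label{sign}
d(S)\le-\eta^2/8\ \text{ in case (a)},\qquad d(S)\ge\eta^2/8\ \text{ in case (b)}.
\end{equation}

So far flatness has not been used. It gives $1/(\kappa^2n)\le\pi_i\le\kappa^2/n$, so \eqref{sign} holds whenever $0<p\le p_0=\delta_0/\kappa^2$. Let $\delta\le p_0/(2\kappa^2)$. Part (a) is Lemma 1(a) with $p_1=p_0/2$. Part (b) is Lemma 1(b) with $p_1=\delta/\kappa^2$, applied to $s$ and to $-s$.
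\end{proof}

\begin{proof}[Proof of the Corollary]
With probability $1-o(1)$ we have $\|A\|\le3$, and $\mu\to0$, $\sigma\to1$. Given the spectrum and $x$, the matrix $A/3$ is a random rotation as in Theorem 1, so \eqref{sign} holds. The vector $x$ is a normalized Gaussian vector. With probability $1-o(1)$, therefore, $n^{-3}/\log n\le\pi_i\le3\log n/n$ for all $i$. By the law of large numbers, the smallest $\delta_0n$ of the $\pi_i$ sum to more than some constant $p_0\in(0,\delta_0)$. For small $\delta$, the largest $\delta n$ sum to at most $p_0/2$ and the smallest $\delta n$ sum to at least a positive constant. Now apply Lemma 1.
\end{proof}

\subsection{Lemma 3: a gradient estimate.}
We turn to Theorem 2. From now on implicit constants depend only on $\kappa$, the number $\gamma$ is small, and $n$ is large in terms of all other parameters. Conjugating by $\mathrm{diag}(\varepsilon)$ and dividing by $\lambda$, we may assume that $\varepsilon=\mathbf 1$ and $\lambda=1$. Then $m=\langle\pi,s\rangle$ and
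$$B=\mathbf 1\pi^T+E,\qquad E=D^{-1}A(\Id-xx^T)D,\qquad\|E\|\le\kappa\gamma,\qquad\|\pi\|\le\frac\kappa{\sqrt n}.$$

For any set $S$, let $s^S=s-2s_S$ and $\Delta_Sf(s)=f(s^S)-f(s)$. We write $s^i$ and $\Delta_i$ when $S=\{i\}$. For $R\in\{B,E\}$ define
$$h_i(s)=\frac{1-s_i(Rs)_i}2,\qquad L_Rf=\sum_ih_i^2\,\Delta_if,\qquad\Gamma f=\sum_ih_i^2(\Delta_if)^2.$$
For $R=B$ the rates are $h_i^2=v_i^2/4$. The jumps of the continuous-time process $s(t)$ generated by $L_B$ are thus the steps of the algorithm. We write $P_t=e^{tL_B}$ and $Q_t=e^{tL_E}$.

Following the method of Bakry \& \'Emery \cite{be}, we differentiate a gradient along the semigroup. Because the rates can vanish, our gradient also takes into account simultaneous flips of several signs, in the spirit of Talagrand's convex distance \cite{tal}. Call $S$ \emph{small} if $1\le|S|\le\sqrt n$. For real numbers $\xi=(\xi_S)$ indexed by the small sets, put
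$$b_S=2^{|S|-1}|\xi_S|,\qquad a_j=\sum_{S\ni j}b_S,\qquad\|\xi\|=\Big(\sum_ja_j^2\Big)^{1/2},\qquad\Delta_\xi=\sum_S\xi_S\Delta_S,$$
and define
$$\Lambda f(s)=\max_{\|\xi\|=1}\Delta_\xi f(s),\qquad[f]=\max_s\Lambda f(s).$$
Restricting to singletons shows that $\sum_i(\Delta_if)^2\le(\Lambda f)^2$. If $\|\xi\|=1$, then
\begin{equation}\label{zeta}
\zeta=\sum_S\xi_Ss_S\ \text{ has }\ \|\zeta\|\le1,\qquad\text{and}\qquad\sum_Sb_S|S|=\sum_ja_j\le\sqrt n.
\end{equation}
In particular $[m]\le2\|\pi\|$.

\begin{lemma}
Let $R\in\{B,E\}$, let $\xi$ attain $\Lambda f(s)$, and put $Y=\sum_ia_i^2h_i(s)^2$. At the point $s$ we have $\Gamma f\le Y(\Lambda f)^2$ and
$$2\Lambda f\cdot\Delta_\xi L_Rf\le L_R(\Lambda f)^2-\left(\frac{1+Y}{16}-4\|R\|\sqrt Y\right)(\Lambda f)^2+o(1)[f]^2,$$
where the $o(1)$ depends only on $n$.
\end{lemma}

\begin{proof}
The case $\Lambda f(s)=0$ is trivial, so assume $\Lambda f(s)=1$. Put $\beta=1/100$ and $e_{iS}=s_i(Rs_S)_i$. For small $S$ we have $\|\mathbf 1\pi^Ts_S\|\le\kappa^2n^{-1/4}\sqrt{|S|}$. Both choices of $R$ therefore satisfy
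\begin{equation}\label{beta}
\sum_ie_{iS}^2\le\beta^2|S|\quad\text{for small }S,\qquad\sum_jR_{ij}^2\le\beta^2\quad\text{for all }i.
\end{equation}

\emph{Optimality of $\xi$.} Let $a(S)=\sum_{j\in S}a_j$ and $\nu_S=b_Sa(S)$, so that $\sum_S\nu_S=1$. Adding $t$ to $\xi_S$ increases $\|\xi\|$ by at most $|t|2^{|S|-1}a(S)+O(t^2)$. Hence, for every small $S$,
\begin{equation}\label{opt}
|\Delta_Sf(s)|\le2^{|S|-1}a(S),\qquad\xi_S\Delta_Sf(s)=\nu_S.
\end{equation}
For the equality, note that the inequality gives `$\le$' and both sides sum to $1$. In particular $|\Delta_if(s)|\le a_i$, which proves $\Gamma f\le Y$.

\emph{Splitting the generator.} Fix $i$ and $S$, and abbreviate $h=h_i(s)$, $e=e_{iS}$, $q=h^2$ and $q'=h_i(s^S)^2$. We have $\Delta_\xi L_Rf(s)=\sum_{i,S}\xi_SI_{iS}$, where $I_{iS}=q'\Delta_if(s^S)-q\Delta_if(s)$.

If $i\in S$, then $q'=(1-h-e)^2$. We put $r_{iS}=1/2$ and write
$$I_{iS}=q\left(\Delta_{S\setminus i}f(s^i)-\Delta_Sf(s)\right)+q'\left(\Delta_{S\setminus i}f(s)-\Delta_Sf(s)\right).$$
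If $i\notin S$, then $q'=(h+e)^2$. We put $\rho=\min(q',4q)$ and $r_{iS}=\rho/q$, with $r_{iS}=1$ if $q=0$, and write
\begin{align*}
I_{iS}={}&qr_{iS}\left(\Delta_Sf(s^i)-\Delta_Sf(s)\right)\\
&+(q'-\rho)\left(\Delta_{S\cup i}f(s)-\Delta_Sf(s)\right)+(\rho-q)\Delta_if(s).
\end{align*}
In this case $\sqrt\rho$ lies between $\sqrt q$ and $\sqrt{q'}$, $r_{iS}\le4$, and $q'\le2q+2e^2$. Therefore
\begin{equation}\label{rho}
q(r_{iS}-1)^2\le9e^2,\qquad0\le q'-\rho\le2e^2,\qquad|\rho-q-2he|\le e^2.
\end{equation}

\emph{Differences based at $s^i$.} For fixed $i$ these add up to $q\,\Delta_{\xi'}f(s^i)$ for a family $\xi'$ that satisfies, by Cauchy--Schwarz,
$$\|\xi'\|^2\le\sum_j\Big(\sum_{S\ni j}b_Sr_{iS}\Big)^2\le\sum_ja_j\sum_{S\ni j}b_Sr_{iS}^2=\sum_S\nu_Sr_{iS}^2.$$
Consequently
$$q\,\Delta_{\xi'}f(s^i)\le q\,\|\xi'\|\,\Lambda f(s^i)\le\frac q2\left(\Lambda f(s^i)^2-1\right)+q\sum_S\nu_S\frac{1+r_{iS}^2}2.$$
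The first term sums over $i$ to $\frac12L_R(\Lambda f)^2$. We assign the summands of the second term to the pairs $(i,S)$, and estimate the total for each pair by \eqref{opt}.

\emph{Pairs with $i\in S$.} Since $1=h+(1-h-e)+e$, we have $q+q'\ge\frac13-e^2$. The total for the pair is at most
$$\nu_S\left(\tfrac58q-q+\tfrac12q'-q'\right)\le-\tfrac38\nu_S(q+q')\le-\tfrac1{16}\nu_S(1+h^2)+\nu_Se^2.$$
Put $X=\sum_S\nu_S|S|\ge1$. Since $\sum_{S\ni i}\nu_S\ge a_i^2$, the negative terms sum to at most $-(X+Y)/16$.

\emph{Pairs with $i\notin S$.} If $S\cup i$ is small, \eqref{opt} and \eqref{rho} bound the total for the pair by
$$\tfrac92\nu_Se^2+2e^2(\nu_S+2b_Sa_i)+b_Sa_ie^2+2he\,\xi_S\Delta_if(s).$$
Otherwise $|S|=\lfloor\sqrt n\rfloor$, and in the middle term of $I_{iS}$ we use $|\Delta_if(s^S)|\le[f]$ instead. By \eqref{zeta} and \eqref{beta}, this costs at most $\sqrt n\,2^{-\sqrt n}[f]$ over all such pairs.

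\emph{Summing up.} With $Z=\sum_{i,S}b_Sa_ie_{iS}^2$, we have shown that
\begin{align*}
\Delta_\xi L_Rf\le{}&\tfrac12L_R(\Lambda f)^2-\frac{X+Y}{16}+7\beta^2X+5Z\\
&+2\sum_ih_i\Delta_if\sum_{S\not\ni i}\xi_Se_{iS}+o(1)[f].
\end{align*}
Only sets with $b_S>0$ matter, and for these $e_{iS}^2\le a(S)\sum_{j\in S}R_{ij}^2/a_j$. Cauchy--Schwarz and \eqref{beta} give
$$Z^2\le\Big(\sum_{i,S}\nu_Se_{iS}^2\Big)\Big(\sum_{i,S}\frac{b_Sa_i^2e_{iS}^2}{a(S)}\Big)\le\beta^2X\sum_{i,j}a_i^2R_{ij}^2\le\beta^4X,$$
so $Z\le\beta^2X$.

It remains to bound the double sum. If $S$ ran over all small sets, the inner sum would be $s_i(R\zeta)_i$ and the term would be at most $2\|R\|\sqrt Y$. Removing the sets $S\ni i$ changes it by at most
$$2\sum_i\sum_{S\ni i}b_Sa_i|h_ie_{iS}|\le2\sqrt{YZ}\le\beta(X+Y).$$
The lemma follows because $12\beta^2+\beta\le1/32$, $X\ge1$ and $[f]\ge1$.
\end{proof}

\subsection{Lemma 4: contraction and concentration.}
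Take $R=E$ and let $(s,\xi)$ attain $[f]$. Then $L_E(\Lambda f)^2(s)\le0$. Since $\|E\|$ is small, Lemma 3 gives
\begin{equation}\label{diss}
\Delta_\xi L_Ef(s)\le-2\alpha(1+Y)[f],\qquad\text{where }\alpha=1/200.
\end{equation}

\begin{lemma}
For all $f$ and $t\ge0$ we have $[Q_tf]\le e^{-2\alpha t}[f]$. For $t\le1$ and every initial state $s$,
$$\big\|f(s(t))-P_tf(s)\big\|_{L^4}\lesssim[f].$$
\end{lemma}

\begin{proof}
The function $t\mapsto[Q_tf]$ is a maximum of a compact family of smooth functions. It is locally Lipschitz, and wherever it is differentiable its derivative may be computed at any maximizer. The first claim thus follows from \eqref{diss}.

Now let $R=B$, $f_u=P_uf$ and $N_u=(\Lambda f_u)^2$. Since $4\|B\|\sqrt Y\le Y/32+O(1)$, the same reasoning and Lemma 3 give, for almost every $u$,
$$\partial_uN_u\le L_BN_u-\tfrac1{32}\Gamma f_u+O([f_u]^2).$$
Evaluating at a maximum of $N_u$ shows that $[f_u]\lesssim[f]$ for $u\le1$. Integrating the derivative of $P_{t-u}N_u$ over $[0,t]$ then yields
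$$\mathrm{Var}\,f(s(t))=\int_0^tP_{t-u}\Gamma f_u\,du\lesssim[f]^2.$$
The martingale $u\mapsto f_{t-u}(s(u))$ has jumps of size $O([f])$. By the variance bound and Kolmogorov's inequality, after any stopping time it travels a further large constant multiple of $[f]$ with conditional probability at most $1/2$. Iterating gives exponential tails, and hence the bound in $L^4$.
\end{proof}

\subsection{Lemmas 5 and 6: a corrected overlap.}
Every odd function satisfies $|f|\le\sqrt n\,[f]$. Indeed, walk from $s$ to $-s$ one flip at a time. Among $j$ remaining coordinates there is one whose flip changes $f$ by at most $[f]/\sqrt j$, and these bounds sum to at most $2\sqrt n\,[f]$.

The semigroup $Q_t$ preserves oddness. By Lemma 4 we may therefore define the odd functions
$$M=\sqrt n\,m,\qquad F=\frac12\int_0^\infty Q_tM\,dt,\qquad\Phi=F-M,$$
and we have $L_EF=-M/2$.

\begin{lemma}
We have $[\Phi]\lesssim\gamma$. Moreover, for all $f$,
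$$|(L_B-L_E)f|\le|M|\,[f],\qquad\text{and}\qquad L_BF=\tfrac12M\left(1-m^2+O(\gamma)\right).$$
\end{lemma}

\begin{proof}
Here $h_i$ refers to $R=E$, and $z=Es$. From $L_Es_i=z_i-\frac12s_i(1+z_i^2)$ we get
$$L_E\Phi=\sqrt n\sum_i\pi_i\left(\tfrac12s_iz_i^2-z_i\right).$$
With $u=Es_S$,
$$\Delta_S\left(\tfrac12s_iz_i^2-z_i\right)=4h_iu_i+2s_iu_i^2-1_{i\in S}\,s_i(z_i-2u_i)^2.$$
Let $(s,\xi)$ attain $[\Phi]$. Using $\pi_i\lesssim1/n$, we find
$$|\Delta_\xi L_E\Phi|\lesssim\frac1{\sqrt n}\Big(\|h\|\,\|E\zeta\|+\gamma^2\sum_Sb_S|S|+\|z\|\Big(\sum_ia_i^2z_i^2\Big)^{1/2}\Big).$$
Now $\|h\|\le\frac34\sqrt n$, $\|z\|\lesssim\gamma\sqrt n$ and $|z_i|\le1+2|h_i|$. By \eqref{zeta} the right side is $O(\gamma\sqrt{1+Y})$, and \eqref{diss} gives $[\Phi]\lesssim\gamma$.

The rates of $L_B$ are $(h_i-s_im/2)^2$, so
$$(L_B-L_E)f=m\sum_i\left(\frac m4-s_ih_i\right)\Delta_if.$$
Cauchy--Schwarz bounds this by $|M|[f]$. For $f=M$ it equals
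$$M\Big(1-\frac{m^2}2-\sum_i\pi_is_iz_i\Big)=M\Big(1-\frac{m^2}2+O(\gamma)\Big).$$
Adding $(L_B-L_E)\Phi=O(\gamma|M|)$ and $L_EF=-M/2$ gives the formula for $L_BF$.
\end{proof}

The error in the drift of $F$ is proportional to $M$, however small $M$ is. To exploit this we must know that $F$ stays close to $M$. We measure their difference by
$$G(s)=\Big(\int_0^\infty e^{2\alpha t}\,(Q_t\Phi(s))^2\,dt\Big)^{1/2}.$$
Note that $[Q_t\Phi]\lesssim\gamma e^{-2\alpha t}$, that $|\Phi|,G\lesssim\gamma\sqrt n$, and that $[M],[F]\lesssim1$.

\begin{lemma}
Start from a state with $|F|\le\sqrt{\gamma n}$, and put $H=1+|F|+G$. Let $F',G'$ be the values of $F,G$ at time $1$. There are random variables $W_1,W_2$ with $\E W_1^4,\E W_2^2\lesssim1$, and a constant $c=c(\kappa)>0$, such that
\begin{align}
F'&=e^{1/2}F+O(G+\sqrt\gamma\,H)+W_1,\label{F1}\\
\E F'^2&\ge F^2+c-O(G^2+\gamma H^2),\label{F2}\\
G'&\le e^{-\alpha}G+O(\gamma H)+\gamma W_2.\label{G1}
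\end{align}
\end{lemma}

\begin{proof}
Let $\psi(t)=\|M(s(t))\|_{L^2}$. Duhamel's formula and Lemmas 4 and 5 give
\begin{equation}\label{duh}
|P_tf-Q_tf|=\Big|\int_0^tP_u(L_B-L_E)Q_{t-u}f\,du\Big|\le[f]\int_0^t\psi.
\end{equation}
Also $|P_tF-F|\lesssim\int_0^t\psi$. Since $M=F-\Phi$, Lemma 4 yields, for $t\le1$,
$$\psi(t)\lesssim1+|F|+|Q_t\Phi|+\int_0^t\psi.$$
Gr\"onwall's inequality gives the first of the following bounds. The second then follows from \eqref{duh} and Lemma 4 applied to $\Phi$:
\begin{equation}\label{apriori}
\int_0^1\E\,M(s(t))^2\,dt\lesssim H^2,\qquad\int_0^1\E\,\Phi(s(t))^2\,dt\lesssim G^2+\gamma^2H^2.
\end{equation}

By Lemma 5,
$$L_BF-\tfrac12F=O\left(|\Phi|+\gamma|M|+M^2/\sqrt n\right).$$
We integrate the derivative of $e^{-t/2}P_tF$ and use \eqref{apriori} and $H\lesssim\sqrt{\gamma n}$. This proves \eqref{F1} with $W_1=F'-\E F'$, whose fourth moment is bounded by Lemma 4.

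Next, $L_BF^2=2FL_BF+\Gamma F$. Since $MF\ge-\Phi^2/4$, Lemma 5 gives $2FL_BF\ge-O(\Phi^2+\gamma M^2)$. All but $O(\gamma^2n)$ indices satisfy $|(Es)_i|\le1/4$ and $|\Delta_i\Phi|\le\sqrt n\,\pi_i$. If $|m|\le1/4$, each such index has rate at least $1/16$ and $|\Delta_iF|\ge\sqrt n\,\pi_i$. Hence $\Gamma F\ge c(1-16M^2/n)$ at every state. Integrating and using \eqref{apriori} proves \eqref{F2}.

Finally, write
$$Q_t\Phi(s(1))=Q_{t+1}\Phi(s)+(P_1-Q_1)Q_t\Phi(s)+\big(Q_t\Phi(s(1))-P_1Q_t\Phi(s)\big)$$
and take norms in $L^2(e^{2\alpha t}dt)$. The first term has norm at most $e^{-\alpha}G$. The second has norm $O(\gamma H)$ by \eqref{duh}. The norm of the third has second moment $O(\gamma^2)$ by Lemma 4. This is \eqref{G1}.
\end{proof}

\subsection{Proof of Theorem 2.}
As on the complete graph \cite{doerr}, noise creates a small bias and the drift then amplifies it. We run this argument for $F$ while keeping $G$ under control.

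\begin{proof}
We may assume that $\delta$ is small. Choose $K$ large in terms of $\kappa$ and $\delta$, and then choose $\gamma$ small. Observe the process at integer times up to $\tau$, the first such time with $|F|>\sqrt{\gamma n}$. Put $V=\max(K,|F|)$, and call a state \emph{good} if $G\le\sqrt\gamma\,V$ and \emph{bad} otherwise.

\emph{Step 1: reaching a good state.} In a bad state $H\le3G/\sqrt\gamma$, so \eqref{G1} gives $\E G'\le e^{-\alpha/2}G$. Bad states have $\sqrt\gamma\le G\lesssim\sqrt n$. From any start, with probability $1-o(1)$, we therefore reach a good state or the time $\tau$ within time $O(\log n)$.

For a uniformly random state, the Poincar\'e inequality $\mathrm{Var}f\le\frac14\E\sum_i(\Delta_if)^2$ and oddness give $\E F^2\lesssim1$ and $\E G^2\lesssim\gamma^2$. A random start is thus good and has $|F|\le K$ with probability $1-O(K^{-2})$.

\emph{Step 2: creating a bias.} In a good state $H\le3V$. By \eqref{G1} and Chebyshev's inequality,
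\begin{equation}\label{stay}
\mathbb{P}(G'>\sqrt\gamma\,V)\lesssim\gamma/V^2.
\end{equation}
Start from a good state with $|F|\le K$, and let $\tau_0$ be the first time at which the state is bad or $|F|>K$. Before $\tau_0$, \eqref{F1} and \eqref{F2} give
$$|F'|\le2K+|W_1|,\qquad\E F'^2\ge F^2+c/2.$$
Let $\tau_1=\min(\tau_0,j)$ for an integer $j$. We bound the fourth power of the last $W_1$ by the sum of the fourth powers of all of them. Optional stopping then gives
$$\E\tau_1\lesssim\E F(s(\tau_1))^2\lesssim K^2+\sqrt{\E\tau_1}.$$
Letting $j\to\infty$, we find that $\E\tau_0$ and $\E F(s(\tau_0))^2$ are $O(K^2)$. By \eqref{stay}, the state at time $\tau_0$ is good with probability $1-O(\gamma)$.

\emph{Step 3: amplifying it.} Consider a good state with $K<|F|\le\sqrt{\gamma n}$. By \eqref{F1} and \eqref{stay}, except with probability $O(\delta^{-2}F^{-2})$, the next state is good and
$$e^{1/2-\delta}\le|F'|/|F|\le e^{1/2+\delta}.$$
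The failure probabilities decrease geometrically along a successful run, so their sum is $O(\delta^{-2}K^{-2})$.

Steps 1--3 show that, from any start, $\tau=O(\log n)$ with probability at least $3/4$. From a random start, Step 2 takes time $o(\log n)$ and ends with $\log|F|=o(\log n)$, with probability $1-o(1)$. So in that case, with probability at least $1-\delta/2$,
\begin{equation}\label{tau}
\tau=\frac{\log\sqrt n}{1/2+O(\delta)}=(1+O(\delta))\log n.
\end{equation}

\emph{Step 4: finishing and counting.} Fix $u\in[16\gamma,1]$. Lemmas 1(a) and 2, with $p_0=\frac12-\frac u4$ and $\theta=\frac u4$, give the following statement.
\begin{quote}
$(*)$ Once $|m|\ge u$, with probability $1-o(1)$ the algorithm finishes within $O(n/u)$ further steps, and $|m|$ never drops below $u/2$.
\end{quote}
At time $\tau$ we have $|m|\ge\sqrt\gamma-O(\gamma)\ge\sqrt\gamma/2$, so $(*)$ applies. The total flip rate is
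$$\tfrac14\|s-m\mathbf 1-Es\|^2=\frac n4\left(1+O(|m|+\gamma)\right)=O(n).$$
From any start, the algorithm therefore finishes within $O(n\log n)$ steps with probability at least $1/2$. The Markov property gives (a).

For (b), apply $(*)$ at the first real time at which $|m|\ge4\sqrt\gamma$. With probability $1-o(1)$ we have $|F|>\sqrt{\gamma n}$ from then on. Hence $|m|<4\sqrt\gamma$ throughout $[0,\tau-1]$, and the integral of the total rate up to time $\tau$ is
$$\frac n4\left(1+O(\sqrt\gamma)\right)\tau+O(n).$$
The number of flips minus the integrated rate is a martingale whose variance at time $2\log n$ is $O(n\log n)$. Together with \eqref{tau} and $(*)$, this gives $T=(\frac14+O(\delta))\,n\log n$ with probability at least $1-\delta/2-o(1)$. The claim about the last $K_0n$ steps is $(*)$ with $u=\delta$. Replacing $\delta$ by a small multiple of itself completes the proof.
\end{proof}

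\end{document}
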